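# Optimal biasing in expanded ensemble simulations of large systems: the exact cost of a free energy surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expanded ensemble simulation yields thermodynamic properties over a whole range of $d$ external parameters. Its accuracy depends on the estimator and on the biasing potential. We optimize both, at leading order in the system size $N$, for overdamped Langevin dynamics of interacting systems in a single-phase region. The asymptotic variances of the conditioned (adiabatic reweighting) estimators are expressed through equilibrium time correlations measured at fixed parameter value, which gives the optimal biasing potentials. We then find the least simulation time needed to obtain an entire free energy surface within $\varepsilon$. For $d=2$ it is $\mathcal A N\ln^2N/(\pi\varepsilon^2)$, where $\mathcal A$ is the area of the parameter range in the friction metric. For $d\ge3$ it is an explicit multiple of $N^{d/2}\ln N/\varepsilon^2$. Adiabatic reweighting attains this time, and no equilibrium protocol with a model-free estimator does better. Sampling uniformly in the friction metric is optimal for two parameters, but can lose an arbitrarily large factor for three.

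## I. Introduction

Equations of state, phase diagrams and alchemical free energies are functions of external parameters $\lambda$. The method of expanded ensembles [1,2] computes such functions in one simulation, by sampling $\lambda$ together with the configuration. Its user must choose an estimator, and a biasing potential that determines how the computing time is shared among the values of $\lambda$.

Athènes and Terrier [3] showed that the usual estimators all reduce to adiabatic reweighting (AR) [4–6] when they are conditioned on the sampled configurations. They also showed that conditioning lowers the variance for independent samples. They left open the construction of the bias that is optimal for the conditioned estimator over a given set of parameter values. The optimality of the estimator also needs a new argument for an actual trajectory. Conditioning can increase the variance of a Markov chain average [7], and the classical efficiency theory of reweighting [8] concerns independent samples from finitely many states.

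For a free energy difference along one parameter, the choice of bias is well understood in terms of diffusivity and thermodynamic length [9,10]. For several parameters there are competing prescriptions. The most common is a flat histogram. Times Square sampling uses by default the volume element of the Fisher metric [11]. Lindahl, Lidmar and Hess [12] proposed the volume element of a friction metric, that is, of the time-integrated force correlation. To our knowledge none of these rules has been shown to be optimal in dimension two or more.

We solve both optimization problems in the thermodynamic limit, for the correlated dynamics used in Ref. [3]. The optimal distribution of $\lambda$ is obtained from the force autocorrelation function by solving a Volterra equation. For a free energy surface we prove upper and lower bounds on the simulation time with matching constants. The lower bound covers multistage protocols that adapt the bias.

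The closest rigorous works are the following. Ref. [13] gives variance formulas for multistate reweighting of correlated data, and Ref. [14] gives relative error bounds for umbrella sampling. Ref. [15] optimizes an unconstrained Langevin bias, explicitly in one space dimension. Optimal designs for independent samples are studied in Refs. [16,17], and the temperature spacing for product systems in Ref. [18]. Our lower bound uses the Gaussian form of the posterior for a diffusion drift, as in Ref. [19]. In two dimensions it adapts the tree structure behind the maximum of the Gaussian free field [20]. The resulting area law parallels known results on cover times [21].

Section II defines the estimators and the assumptions. Section III states the two theorems, and Section IV compares the optimal bias with existing rules. The proofs are given in Appendices A–D.

## II. Expanded ensembles of large systems

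### A. Preliminary definitions

A system of size $N$ has configurations $q$ in $\mathbb R^n$ or in a flat torus, where $n$ may depend on $N$. The external parameter ranges in a compact convex set $\Lambda\subset\mathbb R^d$ and is coupled linearly:
$$U(\lambda,q)=U_0(q)-\lambda\cdot\xi(q),\qquad \pi_\lambda(dq)=e^{A(\lambda)-U(\lambda,q)}dq .$$
Here $A$ is the free energy. Results are wanted on a convex body $K$ contained in the interior of $\Lambda$.

We write the biasing potential as $a=A+\ln w$, so that $w$ is the marginal law of $\lambda$. Unless stated otherwise, $w$ is a continuous positive density independent of $N$. The marginal law of $q$ is $m=\int\pi_\lambda w(\lambda)d\lambda$. The conditional density of $\lambda$ given $q$ is $w(\lambda)f_\lambda(q)$, where $f_\lambda=d\pi_\lambda/dm$.

The dynamics is
$$dq_t=-\nabla U(\lambda_t,q_t)\,dt+\sqrt2\,dW_t. \tag{1}$$
As in Ref. [3], we take $\lambda_t=\mathbb E_a[\lambda\,|\,q_t]$. This *marginal dynamics* is the infinite switch limit of simulated tempering [22]. It is reversible for $m$, with Dirichlet form $\mathcal E(H)=m(|\nabla H|^2)$.

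The AR estimators of $A(\lambda)$ and of the expectation $\pi_\lambda(\mathcal O)$ are
$$\widehat A(\lambda)=a(\lambda)-\ln\frac1T\int_0^T w(\lambda)f_\lambda(q_t)dt,\qquad 
\widehat{\mathcal O}(\lambda)=\frac{\int_0^T(\mathcal Of_\lambda)(q_t)dt}{\int_0^Tf_\lambda(q_t)dt}.$$
By the central limit theorem for reversible processes [23] and the delta method, their asymptotic variances are
$$\sigma_A^2(\lambda)=2\sup_H\frac{(\pi_\lambda H-mH)^2}{\mathcal E(H)},\qquad 
\sigma^2_{\mathcal O}(\lambda)=2\sup_H\frac{\mathrm{Cov}_\lambda(\mathcal O,H)^2}{\mathcal E(H)}. \tag{2}$$

### B. Assumptions

We write $\lesssim$ and $\asymp$ for bounds up to constants independent of $N$ and $\lambda$. A smooth function $F$ is *extensive* if $|\nabla F|\lesssim\sqrt N$ and $\|\nabla^2F\|\lesssim1$ everywhere, in operator norm. Let $P^\lambda_t$ be the semigroup of (1) at fixed $\lambda$. All three assumptions concern this fixed-$\lambda$ dynamics.

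**(H1) Regularity.** $\|\nabla^2U\|\lesssim1$. The functions $P_t^\lambda\xi_i$ and $P^\lambda_t\mathcal O$ are extensive, uniformly on bounded time intervals.

**(H2) Single phase.** There is $\rho>0$ such that $\rho\,\mathrm{Var}_\lambda(F)\le\pi_\lambda|\nabla F|^2$ for all $F$, $\lambda$ and $N$.

**(H3) Thermodynamic limit.** For $F,F'$ among the $\xi_i$ and $\mathcal O$, the function $N^{-1}\mathrm{Cov}_\lambda(F,P_t^\lambda F')$ and its time derivative converge to continuous limits, locally uniformly in $(\lambda,t)$. We denote the limiting correlations by $C(t)$ for the pair $(\xi,\xi)$, and by $C_{\xi\mathcal O}(t)$ and $C_{\mathcal O\mathcal O}(t)$. The matrix $g=C(0)$ is positive definite on $\Lambda$.

Appendix A verifies (H1) for smooth short-range lattice interactions. Assumption (H2) holds for uniformly convex potentials, for independent particles having a spectral gap, and for short-range models on the torus at high temperature. Neither convexity nor independence is required.

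### C. Cost densities

We omit the dependence on $\lambda$. The matrix $g$ is the Fisher metric, and $\zeta=\int_0^\infty C(t)dt$ is the friction metric [10]. Define a matrix $S(t)$ and a vector $\gamma(t)$ by
$$\int_{[0,t]}C(t-u)\,dS(u)=I,\qquad \int_{[0,t]}C(t-u)\,d\gamma(u)=C_{\xi\mathcal O}(t). \tag{3}$$
The measures $dS$ and $d\gamma$ have atoms $S(0)=g^{-1}$ and $\gamma(0)$ at the origin. Equations of this type relate a memory kernel to a mean square displacement in the generalized Langevin equation [24]. We show below that $S(t)$ is symmetric and $S(t)\asymp(1+t)I$. Set
$$p(t)=\det\big(4\pi S(t)\big)^{-1/2},\qquad M(t)=C_{\mathcal O\mathcal O}(t)-\int_{[0,t]}C_{\xi\mathcal O}(t-u)\cdot d\gamma(u).$$
The cost density of the observable is
$$\Theta_{\mathcal O}=\int_0^\infty p(t)\big[2M(t)+\gamma(t)\cdot S(t)^{-1}\gamma(t)\big]dt. \tag{4}$$
The cost density of the free energy and its scale $v_N$ are
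$$\begin{aligned}
d=2:&\qquad \Theta_A=\frac{\sqrt{\det\zeta}}{2\pi},&& v_N=N\ln N,\\
d\ge3:&\qquad \Theta_A=2\int_0^\infty p(t)\,dt,&& v_N=N^{d/2}.
\end{aligned} \tag{5}$$
Both densities are continuous functions of $\lambda$.

## III. Optimal biasing potentials

### A. Variance of the conditioned estimators

**Theorem 1.** *Assume (H1)–(H3).*

*(i) As $N\to\infty$, uniformly on $K$,*
$$\frac{\sigma^2_{\mathcal O}(\lambda)}{N^{1+d/2}}\to\frac{\Theta_{\mathcal O}(\lambda)}{w(\lambda)}\quad(d\ge1),\qquad 
\frac{\sigma_A^2(\lambda)}{v_N}\to\frac{\Theta_A(\lambda)}{w(\lambda)}\quad(d\ge2).$$

*(ii) Suppose $\Theta_{\mathcal O}>0$ on $K$. Let $w$ be replaced by any sequence of probability measures $w_N$ on $\Lambda$, discrete or not. Then*
$$\limsup_{N\to\infty}\int_K\frac{N^{1+d/2}\,\Theta_{\mathcal O}(\lambda)}{\sigma_{\mathcal O}^2(\lambda)}\,d\lambda\le1 .$$

This answers the question of Ref. [3] for large systems. By (ii) and the Cauchy–Schwarz inequality, every choice of bias satisfies
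$$\max_K\sigma^2_{\mathcal O}\ge(1-o(1))N^{1+d/2}\!\int_K\Theta_{\mathcal O},\qquad 
\int_K\sigma_{\mathcal O}^2\ge(1-o(1))N^{1+d/2}\Big(\int_K\sqrt{\Theta_{\mathcal O}}\Big)^2 .$$
By (i), these bounds are approached by
$$a=A+\ln\Theta_{\mathcal O}\qquad\text{and}\qquad a=A+\tfrac12\ln\Theta_{\mathcal O}\qquad\text{on }K,$$
respectively, when the mass of $w$ outside $K$ is made small. In particular, no ladder of discrete parameter values improves on them.

### B. Optimality among all estimators

Binning, reweighting and thermodynamic integration on a fine grid remain valid whatever $U_0$ is, because they use only the recorded values of $\lambda$ and $\xi$. We formalize this model-free property as follows. The simulated system has potential $U+h$ and free energy $A^h$, where $h(q)$ is an unknown Lipschitz function with $\|h\|_\infty\le\sqrt\varepsilon$. The reference system $h=0$ may be known completely.

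A *protocol* runs (1) with potential $U+h$ for a total time $T$. It chooses $\lambda_t$, and may restart the configuration finitely many times, by a possibly random rule that depends on $h$ only through the past trajectory. It is an *equilibrium protocol* if, for each $h$, the time-averaged law of $q_t$ is at most $e^{4\|h\|_\infty}$ times some mixture of the $\pi_\lambda$.

This class includes any succession of runs, each started from its reference equilibrium. A run may be a fixed-$\lambda$ window, a marginal dynamics, or an expanded ensemble simulation with any $\lambda$-moves that preserve the conditional law. Its bias and length may depend on earlier runs. Indeed, the reference and perturbed equilibria have densities within a factor $e^{2\|h\|_\infty}$ of each other, and the perturbed one is invariant.

An estimator $\widehat A$ is any function of the trajectory. Its error is
$$\inf_c\ \sup_{\lambda\in K}|\widehat A(\lambda)-A^h(\lambda)-c| .$$
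Let $T_N(\varepsilon)$ be the infimum of the times $T$ for which some equilibrium protocol and some estimator have error at most $\varepsilon$ with probability at least $1-\varepsilon$, for every such $h$. Define $T_N^w(\varepsilon)$ in the same way, with the mixture required to be $m$.

**Theorem 2.** *Assume (H1)–(H3) and $d\ge2$. As $N\to\infty$ and then $\varepsilon\to0$, for both the upper and lower limits in $N$,*
$$\frac{\varepsilon^2\,T_N^w(\varepsilon)}{d\,v_N\ln N}\to\max_K\frac{\Theta_A}{w},\qquad 
\frac{\varepsilon^2\,T_N(\varepsilon)}{d\,v_N\ln N}\to\int_K\Theta_A .$$
*The first limit is attained by the AR estimator with the marginal dynamics. The second is approached by taking $a=A+\ln\Theta_A$ on $K$.*

For two parameters the least time is therefore
$$T_N(\varepsilon)\simeq\frac{\mathcal A}{\pi}\,\frac{N\ln^2N}{\varepsilon^2},\qquad \mathcal A=\int_K\sqrt{\det\zeta}\;d\lambda .$$
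Thermodynamic area thus plays the role that squared thermodynamic length plays for one parameter. For $d\ge3$,
$$T_N(\varepsilon)\simeq\frac{2d\,N^{d/2}\ln N}{\varepsilon^2}\int_K\int_0^\infty\frac{dt\,d\lambda}{\sqrt{\det 4\pi S_\lambda(t)}} .$$

## IV. Assessment of existing rules

Suppose first that the forces relax with a single time, $C(t)=g\,e^{-t/t_r}$, where $g$ and $t_r$ depend on $\lambda$. Then $S(t)=g^{-1}(1+t/t_r)$. For every $d\ge2$, Eq. (5) gives the optimal distribution
$$w\propto t_r\sqrt{\det g}.$$
The Fisher rule omits the factor $t_r$. The friction rule $w\propto\sqrt{\det\zeta}$ replaces it by $t_r^{d/2}$, which is correct for $d=2$ and overweights slow regions for $d\ge3$.

The loss can be arbitrarily large. Consider, on $\mathbb R^d$,
$$U(\lambda,q)=N\mathcal V(q/\sqrt N)-\sqrt N\,\lambda\cdot q,$$
where $\mathcal V$ is smooth and uniformly convex, with bounded second and third derivatives. A quadratic $\mathcal V$ gives a rescaled form of the test model of Ref. [3]. Let $\Omega$ be the Hessian of $\mathcal V$ at the minimizer of $\mathcal V(y)-\lambda\cdot y$. Around the minimum the dynamics converges to an Ornstein–Uhlenbeck process. Assumptions (H1)–(H3) hold, with
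$$C(t)=\Omega^{-1}e^{-t\Omega},\qquad S(t)=\Omega+t\Omega^2,\qquad\zeta=\Omega^{-2}.$$

Take $d=3$ and a separable $\mathcal V$ such that $\Omega=\mathrm{diag}(\omega(\lambda_1),1,1)$. Let $\omega=1$ on one half of $K$ and $\omega=\omega_0\ll1$ on the other half, apart from a thin transition layer. Then
$$\Theta_A\asymp\omega^{-1/2}\big(1+\ln(1/\omega)\big),\qquad \sqrt{\det\zeta}=\omega^{-1}.$$
Under the friction rule, $\max_K\Theta_A/w$ is at least of order $1/\omega_0$. The optimal value $\int_K\Theta_A$ is of order $\omega_0^{-1/2}\ln(1/\omega_0)$. The ratio diverges as $\omega_0\to0$. By Theorem 2, no change of estimator recovers this loss.

## V. Summary and conclusion

For large single-phase systems we have obtained the following results.

(a) The variances of the conditioned estimators are determined by fixed-$\lambda$ correlation functions, through Eqs. (3)–(5).

(b) These formulas give the optimal bias for expectations in every dimension, and for free energy surfaces in every dimension $d\ge2$.

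(c) With that bias, adiabatic reweighting computes a free energy surface in the least time possible for an equilibrium protocol and a model-free estimator, including the leading constant.

(d) The friction-volume rule is optimal for $d=2$ and fails for $d=3$.

The results hold at leading order, and the separation of scales for $d=2$ is only logarithmic. The lower bound does not apply to estimators that evaluate the gradient of the simulated potential, or that assume smoothness of $A$ on scales much larger than $N^{-1/2}$. Phase transitions, inertial dynamics and nonequilibrium protocols are not treated.

## Appendix A: Gaussian fluctuations

Constants may depend on auxiliary parameters that are held fixed as $N\to\infty$. Uniformity in a base point $x\in K$ follows by arguing along convergent sequences $x_N$.

### Verification of (H1)

Let $J$ and $J^{(2)}$ be the first two derivatives of the flow $q_0\mapsto q_t$. They satisfy
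$$\dot J=-\nabla^2U\,J,\qquad \dot J^{(2)}=-\nabla^2U\,J^{(2)}-\nabla^3U[J,J].$$
Moreover,
$$\nabla P_tF=\mathbb E[J^T\nabla F],\qquad \nabla^2P_tF=\mathbb E[J^T\nabla^2F\,J+\nabla F\cdot J^{(2)}].$$
If $\|\nabla^2U\|\lesssim1$, Gronwall's lemma gives $\|\nabla P_tF\|_\infty\lesssim\|\nabla F\|_\infty$ on bounded time intervals. If also $\|\nabla^3U\|\lesssim N^{-1/2}$, as in Section IV, then $\|J^{(2)}\|\lesssim N^{-1/2}$. So $P_t$ preserves extensivity in that case.

For a lattice system, let $n\lesssim N$, and let $U_0$, $\xi_i$ and $\mathcal O$ be sums of local terms. Each term involves boundedly many coordinates, and each coordinate occurs in boundedly many terms. The terms have bounded second and third derivatives, and bounded first derivatives in the case of $\xi_i$ and $\mathcal O$. Gronwall's lemma bounds the absolute row and column sums of $J$, and then $\max_i\sum_{j,l}|\partial_i\partial_jq_{t,l}|$. For $F=\xi_i$ or $\mathcal O$ we have $|\partial_lF|\lesssim1$. Hence the symmetric matrix $\nabla^2P_tF$ has bounded absolute row sums, and (H1) follows.

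### Elementary bounds

Assumption (H2) implies exponential concentration [25]: if $|\nabla F|\le1$, then $\pi_\lambda(|F-\pi_\lambda F|>z)\lesssim e^{-cz}$. By (H3), $-\nabla^2A=\mathrm{Cov}_\lambda(\xi)\asymp NI$.

Let $\zeta_N$ be the friction matrix at finite $N$. It converges uniformly to $\zeta$, by (H2) and (H3). For $u(\lambda)=\pi_\lambda H$ we have
$$\nabla u=\mathrm{Cov}_\lambda(\xi,H)=\pi_\lambda(\nabla\phi\cdot\nabla H),\qquad \phi=\int_0^\infty P_t(\xi-\pi_\lambda\xi)\,dt .$$
Since $\pi_\lambda(\nabla\phi_i\cdot\nabla\phi_j)=N(\zeta_N)_{ij}$, the Cauchy–Schwarz inequality gives
$$\nabla u\cdot\zeta_N^{-1}\nabla u\le N\,\pi_\lambda|\nabla H|^2. \tag{A1}$$
With (H2) and the Poincaré inequality on $\Lambda$, this yields $\mathrm{Var}_m(H)\lesssim N\mathcal E(H)$.

Fix $x\in K$ and set
$$X=\frac{\xi-\pi_x\xi}{\sqrt N},\qquad \pi^s=\pi_{x+s/\sqrt N}\quad\text{for } s\in D=\sqrt N(\Lambda-x),\qquad \mu=\frac{N^{d/2}m}{w(x)} .$$
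Then $|\pi^sX|\asymp|s|$ and $\ln\pi_xe^{s\cdot X}\asymp|s|^2$. The density $d\mu/d\pi_x$ equals $\Psi_N(X)$, where
$$\Psi_N(X)=\int_D\frac{w(x+s/\sqrt N)}{w(x)}\,\frac{e^{s\cdot X}}{\pi_xe^{s\cdot X}}\,ds\ \longrightarrow\ \frac{(2\pi)^{d/2}}{\sqrt{\det g}}\,e^{X\cdot g^{-1}X/2}. \tag{A2}$$
By dominated convergence, the limit is locally uniform in $X$, and so is that of the derivative. Restricting the integral to $|s|\le1$ and using symmetry gives $\Psi_N\gtrsim1$. Therefore
$$f_x\lesssim N^{d/2},\qquad \mathrm{Var}_x(H)\lesssim N^{d/2}\mathcal E(H). \tag{A3}$$

Call $F$ a *fluctuation* if $\pi_xF=0$ and $\sqrt NF$ is extensive. Write $\Gamma(F,F')=\pi_x(\nabla F\cdot\nabla F')$.

**Lemma A.1.** *For fluctuations $F,F'$, we have $\mathrm{Var}_x(\nabla F\cdot\nabla F')\lesssim1/N$. Finitely many fluctuations of the form $P_tX_i$ or $P_t(\mathcal O-\pi_x\mathcal O)/\sqrt N$, or bounded mixtures of these over a bounded time interval, are asymptotically jointly Gaussian under $\pi_x$.*

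*Proof.* The gradient of $\nabla F\cdot\nabla F'$ is $\lesssim N^{-1/2}$, so (H2) gives the first claim. For the second, it suffices to treat one linear combination $F$. Let $\psi(\theta)=\pi_xe^{i\theta F}$. Semigroup interpolation gives
$$\pi_x(Fe^{i\theta F})=\pi_x(P_tF\,e^{i\theta F})+i\theta\int_0^t\pi_x\big(\nabla P_uF\cdot\nabla F\,e^{i\theta F}\big)du .$$
The first term on the right is $\lesssim e^{-\rho t}$. In the second, the scalar product may be replaced by its mean. Letting $N\to\infty$ and then $t\to\infty$ gives $\psi'=-\theta\,\mathrm{Var}_x(F)\psi+o(1)$, locally uniformly in $\theta$. ∎

Exponential concentration gives convergence of moments. For bounded $s$, the density of $\pi^s$ with respect to $\pi_x$ is bounded in $L^2$. So the lemma extends to $\pi^s$, with the Gaussian limit tilted by $e^{s\cdot X}$.

## Appendix B: Variances determined by local motion

This appendix proves Theorem 1, except for the free energy when $d=2$. Let $\bar{\mathcal O}=(\mathcal O-\pi_x\mathcal O)/\sqrt N$. We treat two cases together:

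- the free energy for $d\ge3$, with $\ell(H)=\pi_xH-mH$, $F=1/\Psi_N(X)$ and $\Theta=\Theta_A$;
- the observable for $d\ge1$, with $\ell(H)=\pi_x(\bar{\mathcal O}H)$, $F=\bar{\mathcal O}/\Psi_N(X)$ and $\Theta=\Theta_{\mathcal O}$.

By (2), part (i) amounts to
$$\|\ell\|^2:=\sup_H\frac{\ell(H)^2}{\mu|\nabla H|^2}\to\frac{\Theta(x)}2 .$$
We construct an approximate solution of the corresponding Poisson equation, and control its residual by a Hardy inequality.

### A Hardy inequality

Let $\alpha=1$ for $d\ge3$ and $\alpha=5/4$ for $d\le2$. Write $\langle X\rangle=1+|X|$.

**Lemma B.1.** *For each $H$ there is a constant $c_H$, equal to $mH$ if $d\ge3$, such that*
$$\mu\big((H-c_H)^2\langle X\rangle^{-2\alpha}\big)\lesssim\mu|\nabla H|^2 .$$

*Proof.* Put $u(s)=\pi^sH$. Concentration gives $\pi^s\langle X\rangle^{-2\alpha}\lesssim\langle s\rangle^{-2\alpha}$. By (H2), the left side is therefore at most a constant times
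$$\mu|\nabla H|^2+\int_D(u-c_H)^2\langle s\rangle^{-2\alpha}ds .$$
By (A1), $\int_D|\nabla u|^2\lesssim\mu|\nabla H|^2$. It remains to bound the weighted integral of $u$ by $\int_D|\nabla u|^2$.

For $d\ge3$, the Hardy and Poincaré inequalities on $\Lambda$ give $\int_\Lambda(u-mH)^2|\lambda-x|^{-2}\lesssim\int_\Lambda|\nabla u|^2$. This estimate is invariant under rescaling.

For $d\le2$, let $c_H$ be the mean of $u$ on the unit ball. Along each ray,
$$|u(r\theta)-u(\theta)|^2\le\int_1^rt^{1-d}dt\int_1^r|\partial_tu|^2t^{d-1}dt .$$
The first factor is integrable against $r^{d-1-2\alpha}dr$. The trace and Poincaré inequalities on the unit ball complete the proof. ∎

### Linear statistics

Let $L$ generate $P_t=P_t^x$. In this subsection, $S$ and $\gamma$ solve (3) with the finite-$N$ correlations.

Integration by parts turns (3) into Volterra equations of the second kind. So $S$ and $\gamma$ are $C^1$ and, by (H3), converge locally uniformly with their derivatives. Transposing the first equation in (3) and evaluating the convolution $dS^T*C*dS$ in two ways shows that $S^T=S$.

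Define the fluctuations
$$Y_t=\int_{[0,t]}dS(u)\,P_{t-u}X,\qquad Z_t=P_t\bar{\mathcal O}-\int_{[0,t]}d\gamma(u)\cdot P_{t-u}X .$$
By (3),
$$\mathrm{Cov}(Y_t,X)=I,\quad \mathrm{Cov}(Z_t,X)=0,\quad \mathrm{Cov}(Y_t,\bar{\mathcal O})=\gamma(t),\quad \mathrm{Cov}(Z_t,\bar{\mathcal O})=M(t).$$
Also $Y_0=g^{-1}X$, and
$$\partial_tY_t=LY_t+S'X,\qquad \partial_tZ_t=LZ_t-\gamma'\cdot X .$$
Differentiating the first two covariance identities gives
$$\Gamma(Y_t,Y_0)=S'(t),\qquad\Gamma(Z_t,Y_0)=-\gamma'(t). \tag{B1}$$

Set
$$V_t=g^{-1}+2\int_0^t\Gamma(Y_u,Y_u)du,\qquad b_t=-\gamma(0)+2\int_0^t\Gamma(Y_u,Z_u)du .$$
The following identities hold at $t=0$, and their two sides have equal derivatives:
$$V_t+\mathrm{Cov}(Y_t)=2S(t),\qquad b_t+\mathrm{Cov}(Y_t,Z_t)=-\gamma(t). \tag{B2}$$

For a unit vector $v$, let $y_t=v\cdot Y_t$. By (B1),
$$\tfrac{d}{dt}\mathrm{Var}\,y_t=-2\Gamma(y_t,y_t)+2\Gamma(y_t,y_0)\le-\Gamma(y_t,y_t)+\Gamma(y_0,y_0).$$
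On the other hand, (H2) and the Cauchy–Schwarz inequality give
$$\Gamma(y_t,y_t)\ge\rho\,\mathrm{Var}\,y_t\ge\rho\,v\cdot g^{-1}v .$$
Hence $\mathrm{Var}\,y_t\lesssim1$ and $\int_t^{t+1}\Gamma(y_u,y_u)du\asymp1$, uniformly in $t$. Thus $V_t\asymp S(t)\asymp(1+t)I$.

Similarly, $\frac d{dt}\mathrm{Var}Z_t=-2\Gamma(Z_t,Z_t)$. So $\mathrm{Var}Z_t$ and $\int_t^\infty\Gamma(Z_u,Z_u)du$ decay exponentially. It follows that $b_t$ and $\gamma(t)$ are bounded and that $M(t)$ decays exponentially. The integrals (4) and (5) therefore converge and are continuous in $\lambda$.

### Approximate Poisson solution

Let $\varphi_t$ be the centered Gaussian density with covariance $V_t$. In the two cases, put respectively
$$F_t=\varphi_t(Y_t),\qquad F_t=Z_t\varphi_t(Y_t)+b_t\cdot\nabla\varphi_t(Y_t).$$
Let $\chi$ be a smooth cutoff in $X/R$, equal to 1 for $|X|\le R$ and to 0 for $|X|\ge2R$. Define
$$\widetilde G=\int_0^\tau F_t\,dt,\qquad G=\chi\widetilde G .$$
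We let $N\to\infty$, then $R\to\infty$, then $\tau\to\infty$.

The generator of the marginal dynamics is
$$\bar L=L+\sum_i(\partial_i\ln\Psi_N)(X)\,\nabla X_i\cdot\nabla .$$
On the support of $\chi$ we have $\mu\lesssim\pi_x$, and $\partial_i\ln\Psi_N$ converges uniformly to $(g^{-1}X)_i$. By Lemma A.1, scalar products of gradients may be replaced there by their means. Then (B1) shows that $(\partial_t-\bar L)Y_t$ and $(\partial_t-\bar L)Z_t$ tend to zero.

In the chain rule for $(\partial_t-\bar L)F_t$, the second-order terms cancel because
$$\partial_t\varphi_t=\Gamma(Y_t,Y_t):\nabla^2\varphi_t,\qquad b_t'=2\Gamma(Y_t,Z_t).$$
Each error is a bounded factor tending to zero in probability, times a coefficient $\lesssim1+|Z_t|$. Moreover, $F_0$ equals $\varphi_0(Y_0)$ or $\bar{\mathcal O}\varphi_0(Y_0)$, so (A2) gives $\chi(F_0-F)\to0$. We obtain
$$\chi\bar L\widetilde G=\chi(F_\tau-F)+o(1)\quad\text{in }L^2(\mu).$$

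Both $\ell(H)$ and $\mu(\nabla G\cdot\nabla H)$ vanish on constants, so we may assume $c_H=0$. Then $\ell(H)=\mu(FH)$, and integration by parts gives
$$\ell(H)-\mu(\nabla G\cdot\nabla H)=\mu(\Delta H)-\mu(\widetilde G\,\nabla\chi\cdot\nabla H),$$
where $\Delta$ denotes the residual function
$$\Delta=(1-\chi)F+\chi F_\tau+\nabla\chi\cdot\nabla\widetilde G+o(1).$$
By Lemma B.1, the dual norm of the left side is at most a constant times
$$\|\langle X\rangle^\alpha\Delta\|_{L^2(\mu)}+\|\widetilde G\nabla\chi\|_{L^2(\mu)} .$$

The contribution of $(1-\chi)F$ is $\lesssim e^{-cR}$, since $\Psi_N\gtrsim1$. The other terms are supported in $|X|\le2R$. By (A2) and Lemma A.1, they can be estimated under the limiting measure. Under that measure, $Y_0$ has Lebesgue distribution, and $(Y_t-Y_0,Z_t)$ is an independent centered Gaussian process with bounded variances.

The terms containing $\nabla\chi$ are bounded by tails of convergent Gaussian integrals, so they vanish as $R\to\infty$. The squared weighted norm of $F_\tau$ is $\lesssim\tau^{\alpha-d/2}$ in the first case and $\lesssim\tau^{\alpha-d/2-1}$ in the second. Both exponents are negative.

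The dual norm therefore tends to zero. Lemma B.1 also gives $\|\ell\|\lesssim1$. Consequently $\|\ell\|^2$, $\mu|\nabla G|^2$ and $\ell(G)$ have the same iterated limit, which we now compute.

For the Gaussian limit of $\pi_x$, Eq. (B2) gives
$$\mathbb E\varphi_t(Y_t)=p(t),\qquad \mathbb E\nabla^2\varphi_t(Y_t)=-p(t)(2S)^{-1}.$$
In the first case $mG\lesssim N^{-d/2}$, so $\ell(G)\to\int_0^\infty p$. In the second case, Gaussian integration by parts and (B2) give
$$\mathbb E[\bar{\mathcal O}F_t]=p\,\big[M-\gamma\cdot(2S)^{-1}(\mathrm{Cov}(Y_t,Z_t)+b_t)\big]=p\,\big[M+\gamma\cdot(2S)^{-1}\gamma\big].$$
In both cases $\ell(G)\to\Theta(x)/2$. This proves part (i).

### Arbitrary biasing potentials

The function $G$ does not depend on $w$. Let $G_x$ be $G$ normalized by $\pi_xG_x=1$ in the first case, and by $\pi_x(\bar{\mathcal O}G_x)=1$ in the second. In the first case $|G_x|\lesssim1$.

**Lemma B.2.** *Let $\Theta>0$ on $K$ and $\delta>0$. One can choose $\tau$, $R$ and $\eta>0$ such that, for large $N$ and every $\lambda\in\Lambda$,*
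$$N^{d/2}\!\int_K\Theta(x)\,\pi_\lambda|\nabla G_x|^2dx\le2(1+\delta),\qquad 
\eta^d\sum_{x\in\mathcal X}\Theta(x)\,\pi_\lambda|\nabla G_x|^2\le2(1+\delta),$$
*where $\mathcal X=K\cap\eta N^{-1/2}\mathbb Z^d$.*

*Proof.* By Lemma A.1 and (H3), $\pi^s|\nabla G_x|^2$ converges to a limit $j(x,s)$ along any convergent sequence $(x_N,s_N)$. So $j$ is continuous and the convergence is locally uniform. The cutoff and exponential concentration give $\pi^s|\nabla G_x|^2\lesssim e^{-c|s|}$ on $D$. It follows that
$$\int j(x,s)\,ds=\lim_N\mu|\nabla G_x|^2 .$$
For suitable $\tau$ and $R$, this is arbitrarily close to $2/\Theta(x)$, uniformly on $K$. Substituting $x=\lambda-s/\sqrt N$ and using dominated convergence gives the first bound. The second follows because the Riemann sums of $j(x,\cdot)$ converge as $\eta\to0$, uniformly in $x$ and in the position of the grid. ∎

For any $w_N$, testing (2) with $G_x$ gives $\sigma^2_{\mathcal O}(x)\ge2N/m|\nabla G_x|^2$. Integrating the first bound of Lemma B.2 against $w_N(d\lambda)$ proves part (ii).

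## Appendix C: Free energy along two parameters

We need a statistic that estimates $\lambda$ and varies as slowly as the friction metric allows. For a vector function, $\nabla\hat\lambda$ denotes its Jacobian.

**Lemma C.1.** *For each $\delta>0$ there is a Lipschitz map $q\mapsto\hat\lambda(q)$, with range in a fixed ball, such that for large $N$ and all $\lambda\in\Lambda$,*
$$|\nabla\hat\lambda|\lesssim N^{-1/2},\qquad|\pi_\lambda\hat\lambda-\lambda|\lesssim N^{-1/2},\qquad N\pi_\lambda(\nabla\hat\lambda\nabla\hat\lambda^T)\le(1+\delta)\zeta_\lambda^{-1}.$$

*Proof.* Let $\tilde\lambda(q)$ maximize $\lambda\cdot\xi(q)+A(\lambda)$ over $\Lambda$. By strong concavity, it is a function of $\xi$ with Lipschitz constant $\lesssim1/N$. It equals $\lambda$ when $\xi=\pi_\lambda\xi$. Set
$$\Phi^x=(N\zeta_x)^{-1}\int_0^\tau P_t^x\xi\,dt,\qquad \bar\Phi^x(\lambda)=\pi_\lambda\Phi^x .$$
At $\lambda=x$, the matrices
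$$\nabla\bar\Phi^x(\lambda)=\mathrm{Cov}_\lambda(\Phi^x,\xi)\qquad\text{and}\qquad N\pi_\lambda(\nabla\Phi^x\nabla\Phi^{xT})$$
converge respectively to $\zeta^{-1}\int_0^\tau C$ and $\zeta^{-1}\big(\int_0^\tau C-\int_\tau^{2\tau}C\big)\zeta^{-1}$. For large $\tau$ these are close to $I$ and $\zeta^{-1}$.

Duhamel's formula reads
$$P_t^\lambda\xi-P_t^x\xi=\int_0^tP_{t-u}^\lambda\big[\nabla((\lambda-x)\cdot\xi)\cdot\nabla P_u^x\xi\big]du .$$
By (H1), its gradient is $\lesssim|\lambda-x|\sqrt N$. With (H2) and the continuity of $\zeta$, both approximations therefore persist for $|\lambda-x|\le r$, with $r>0$ independent of $N$.

Take a smooth partition of unity $\chi_i$ subordinate to finitely many balls $B(x_i,r)$, and define
$$\hat\lambda=\tilde\lambda+\sum_i\chi_i(\tilde\lambda)\big[\Phi^{x_i}-\bar\Phi^{x_i}(\tilde\lambda)\big],$$
with each bracket projected onto the unit ball. Under $\pi_\lambda$, the brackets and $\tilde\lambda-\lambda$ have exponential tails on the scale $N^{-1/2}$. The first two claims follow.

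Outside an event of vanishing probability,
$$\nabla\hat\lambda=\sum_i\chi_i(\tilde\lambda)\big[\nabla\Phi^{x_i}+(I-\nabla\bar\Phi^{x_i}(\tilde\lambda))\nabla\tilde\lambda\big]+o(N^{-1/2}).$$
The second term in the bracket is an arbitrarily small multiple of $N^{-1/2}$. Replace $\chi_i(\tilde\lambda)$ by $\chi_i(\lambda)$ and use the convexity of quadratic forms. This gives the last claim. ∎

We now finish the proof of Theorem 1. Let $d=2$, and use the coordinates $y=\zeta_x^{1/2}(\lambda-x)$.

*Upper bound.* Let $u=\pi_\lambda H$. For $r_0$ small, (A1) gives
$$\int_{|y|<r_0}|\nabla_yu|^2dy\le(1+\delta)\frac{N\sqrt{\det\zeta_x}}{w(x)}\,\mathcal E(H).$$
By the Cauchy–Schwarz inequality, the squared difference between the means of $u$ on the circles of radii $N^{-1/2}$ and $r_0$ is at most $\ln(r_0\sqrt N)/(2\pi)$ times this integral.

The outer mean differs from $mH$ by $\lesssim(N\mathcal E(H))^{1/2}$, by the trace and Poincaré inequalities. The inner mean differs from $u(x)$ by the same order, because (A1) and (A3) give $|\nabla u|^2\lesssim N^2\mathcal E(H)$ near $x$. Hence
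$$\sigma_A^2(x)\le(1+\delta+o(1))\,v_N\Theta_A(x)/w(x).$$

*Lower bound.* Take $H=v(\hat\lambda)$. Here $v=1$ for $|y|\le N^{-1/2+\delta}$, $v=0$ for $|y|\ge N^{-\delta}$, and $v$ is affine in $\ln|y|$ in between. Then $\pi_xH\to1$ and $mH\to0$.

Under $\pi_\lambda$, we have $|\hat\lambda-\lambda|\le N^{-1/2}\ln^2N$, except with probability smaller than any power of $N$. On this scale $\nabla v$ has vanishing relative variation, apart from two thin shells whose contribution is negligible. Lemma C.1 therefore gives
$$\mathcal E(H)\le(1+\delta+o(1))\,\frac{w(x)}{N\sqrt{\det\zeta_x}}\;\frac{2\pi}{(\frac12-2\delta)\ln N}.$$
Inserting this in (2) and letting $\delta\to0$ gives the matching bound. ∎

## Appendix D: Time required for uniform accuracy

### Upper bound for adiabatic reweighting

Start the marginal dynamics from $m$. In the perturbed system its equilibrium is $m^h\propto e^{-h}m$. Up to a constant,
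$$\widehat A(\lambda)-A^h(\lambda)=-\ln r(\lambda),\qquad r(\lambda)=\frac1T\int_0^T\frac{d\pi^h_\lambda}{dm^h}(q_t)\,dt .$$

Under the perturbation, $\pi_xH$ and $mH$ change by at most a constant times $\|h\|_\infty$ times the corresponding standard deviation of $H$. By (A3) and $\mathrm{Var}_mH\lesssim N\mathcal E(H)$, the variance $\sigma^2$ in (2) for the perturbed system is at most $(1+O(\sqrt\varepsilon))\sigma_A^2(x)$. Also $m\le e^{2\|h\|_\infty}m^h$. We may therefore work in the stationary perturbed system, and we drop the superscript $h$ on its measures.

For a stationary reversible diffusion and a bounded function $\mathcal W$, the Feynman–Kac bound [26] is
$$\ln\mathbb E\,e^{\int_0^T\mathcal W(q_t)dt}\le T\sup\{m(\mathcal W\psi^2)-\mathcal E(\psi):m\psi^2=1\}.$$
Write $\psi=m\psi+H$. Then
$$\pi_x\psi^2-1=2(m\psi)\,\pi_xH+\pi_xH^2-mH^2 .$$
By (2), (A3) and Theorem 1, there is a constant $c$ such that
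$$|\pi_x\psi^2-1|\le\sqrt{2\sigma^2\mathcal E(\psi)}+cv_N\mathcal E(\psi).$$
For $\mathcal W=\theta(f_x-1)$, the supremum is thus at most $\theta^2\sigma^2/[2(1-cv_N|\theta|)]$. Chernoff's bound gives
$$\mathbb P(|r(x)-1|>z)\le2\exp\Big(-\frac{Tz^2}{2\sigma^2+2cv_Nz}\Big). \tag{D1}$$

Let $T=\kappa\,d\,v_N\ln N/\varepsilon^2$ with $\kappa>\max_K\Theta_A/w$. Apply (D1) on a grid of mesh $\varepsilon/\sqrt N$ in a small neighborhood of $K$. The grid has $\lesssim N^{d/2}$ points. For small $\varepsilon$, with probability tending to one, $|\ln r|\le\varepsilon-\varepsilon^{5/4}$ at all of them.

It remains to interpolate. The function $\ln r-A^h$ is the logarithm of a Laplace transform, so $\ln r+c'N|\lambda|^2$ is convex for some constant $c'$. Convexity bounds $\ln r$ from above by $O(\varepsilon)$ in each cell. Reflection through a grid point then bounds it from below by $-O(\varepsilon)$. Comparing slopes over distances $\sqrt{\varepsilon/N}$ shows that its Lipschitz constant is $O(\sqrt{\varepsilon N})$. The interpolation error is therefore $O(\varepsilon^{3/2})$, and $|\ln r|\le\varepsilon$ on $K$.

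This proves the upper bound on $T_N^w$. The bound on $T_N$ follows from $\inf_w\max_K\Theta_A/w=\int_K\Theta_A$.

### Reduction of the lower bound to a Gaussian field

Fix $\beta\in(0,1)$, and suppose
$$T\le\bar T=(1-\beta)\,d\,v_N\,\varepsilon^{-2}\ln N\int_K\Theta_A .$$
We choose $\delta$ small given $\beta$, then $\varepsilon$ small, then $N$ large. The symbol $\delta'$ denotes quantities that tend to zero with $\delta$.

Draw $h$ from a centered Gaussian prior. By Girsanov's theorem, the log-likelihood of the trajectory is a linear function of $h$ minus $\mathcal I(h)/2$, where
$$\mathcal I(h)=\frac12\int_0^T|\nabla h(q_t)|^2dt .$$
The decisions of the protocol do not contribute. So the posterior is Gaussian, and its precision is the prior precision plus $\mathcal I$.

Each of the two constructions below has the following properties.

1. With prior probability tending to one, $\|h\|_\infty\le\sqrt\varepsilon$ and $\sup_K|A^h-A-u|\le\delta\varepsilon$, for a field $u$ that is linear in $h$.
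2. A functional $\mathcal J$ is the time integral of a nonnegative function of $q_t$, whose mean under every $\pi_\lambda$ is at most $1+\delta'$.

For an equilibrium protocol, Markov's inequality then shows that the event
$$\mathcal J\le(1+\delta')\bar T \tag{D2}$$
has probability at least $\delta/2$, after enlarging $\delta'$.

We will show that on this event, with posterior probability tending to one, the centered field $u$ has oscillation greater than $2(1+\delta)\varepsilon$ on $K$. Anderson's inequality [27] states that a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates. So every estimator fails on (D2) with probability tending to one. For some admissible $h$, its failure probability is then at least $\delta/2-o(1)>\varepsilon$. This proves the lower bound on $T_N$.

For $T_N^w$, apply the same argument to a small ball $K'\subset K$. The mean under $m$ of the integrand of $\mathcal J$ is then at most $(1+\delta')w(K')$. So $\int_K\Theta_A$ is replaced by $\int_{K'}\Theta_A/w(K')$, which can be made arbitrarily close to $\max_K\Theta_A/w$.

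### Three or more parameters

With the notation of Lemma B.2, take
$$h=\sum_{x\in\mathcal X}\theta_xG_x,\qquad u(\lambda)=\pi_\lambda h,\qquad\mathcal J=\eta^d\sum_{x\in\mathcal X}\Theta_A(x)\,\mathcal I(G_x).$$
The $\theta_x$ are independent centered Gaussians of variance $\varepsilon^2/(\delta\ln N)$.

The function $G_x$ vanishes unless $|\tilde\lambda-x|\lesssim N^{-1/2}$, so the supports have bounded overlap. With probability tending to one, $\|h\|_\infty\le c_\delta\varepsilon$. Then $A^h-A=-\ln\pi_\lambda e^{-h}=u+O(c_\delta^2\varepsilon^2)$, which is property 1. Property 2 is Lemma B.2.

We have $\eta^d\sum_x\Theta_A(x)\sim N^{d/2}\int_K\Theta_A$. So on (D2), a fixed positive fraction of the sites satisfy
$$\mathcal I(G_x)\le(1+\delta')(1-\beta)\,d\,\varepsilon^{-2}\ln N .$$
Among them select $N^{d/2-o(1)}$ sites at mutual distance at least $N^{-1/2}\ln^2N$. Reveal all the other coefficients to the estimator, which can only help it.

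The selected functions have disjoint supports. Their coefficients are therefore independent under the posterior. For small $\delta$, their variances are at least
$$\frac{\varepsilon^2}{(1-\beta/2)\,d\ln N}.$$
At a selected site, $u(x)$ equals $\theta_x$ plus a known quantity and a negligible error, since $\pi_x|G_y|\lesssim e^{-c\sqrt N|x-y|}$.

The maximum of these centered variables exceeds $(1-o(1))\varepsilon/\sqrt{1-\beta/2}$ with probability tending to one. The same holds for minus their minimum. This is the required oscillation.

### Two parameters

Fix a large integer $k$. Put
$$b=\lfloor N^{1/(2k)}\rfloor,\qquad r_i=b^{-i},\qquad r=N^{-1/2+1/(4k)},\qquad\varsigma^2=\frac{\varepsilon^2}{\delta\ln^2N}.$$
Take a flat torus containing the range of $\hat\lambda$ and the set $\Lambda$. Let $u$ be $\varsigma$ times its mean-zero Gaussian free field, convolved with a smooth compactly supported mollifier $\varrho_r$ of width $r$. Set $h=u\circ\hat\lambda$. If $v$ has mean zero, the prior precision of $\varrho_r*v$ is at most $\varsigma^{-2}\int|\nabla v|^2$.

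The field $u$ has variance $\lesssim\varsigma^2\ln N$, and its derivatives of order $j\ge1$ have variance $\lesssim\varsigma^2r^{-2j}$. Sobolev embedding with a high Gaussian moment gives $\|\nabla u\|_\infty=o(\sqrt N)$ with probability tending to one. A union bound on a grid of mesh $N^{-1/2}$ then gives $\|u\|_\infty\lesssim\varepsilon/\sqrt\delta$. By Lemma C.1, $A^h-A=u+o(1)$, which is property 1.

Define the matrix-valued measure and the functional
$$\mathfrak m=\frac12\int_0^T(\nabla\hat\lambda\nabla\hat\lambda^T)(q_t)\,\delta_{\hat\lambda(q_t)}\,dt,\qquad 
\mathcal J=N\int_K\mathrm{tr}\big(\zeta_y\,\mathfrak m(dy)\big).$$
Then $\mathcal I(v\circ\hat\lambda)=\int\nabla v\cdot\mathfrak m\nabla v$, and Lemma C.1 gives property 2. We now work on the event (D2).

*Step 1: a poorly sampled square.* Fix finitely many disjoint small parallelograms in $K$ that cover a fraction $1-\delta$ of the area $\mathcal A$. Choose each to be a square in the coordinates $\zeta^{1/2}\lambda$, with $\zeta$ evaluated at its center. By (D2), one of them, $B$, satisfies in its own coordinates
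$$\frac{\mathrm{tr}\,\mathfrak m(B)}{|B|}\le(1+\delta')\frac{\bar T}{N\mathcal A}=(1+\delta')(1-\beta)\frac{\ln^2N}{\pi\varepsilon^2}.$$

*Step 2: poorly sampled points.* For $2\le i\le k-2$, let $v_i$ be radial, equal to 1 for $|y|\le2r_{i+1}$ and to 0 for $|y|\ge r_i/4$, and affine in $\ln|y|$ in between. Then
$$\int\nabla v_i\nabla v_i^T=(1+o(1))\frac{\pi}{\ln b}\,I ,$$
and mollification can only decrease this matrix. Put
$$v_{x,i}=\varrho_r*v_i(\cdot-x),\qquad e_i(x)=\mathcal I(v_{x,i}\circ\hat\lambda)+\varsigma^{-2}\!\int|\nabla v_i|^2 ,$$
where the last integral is taken in the original coordinates. By Fubini's theorem, the mean of $e_i(x)$ over the points of $B$ at distance at least $r_1$ from its boundary is at most
$$\bar e=(1+\delta')(1-\beta)\frac{\ln^2N}{\varepsilon^2\ln b}.$$

By Markov's inequality, $\sum_ie_i(x)\le(1+\delta)(k-3)\bar e$ on a fixed positive fraction of $B$. Round each $e_i(x)$ up to a positive multiple of $\delta\bar e$. The number of possible rounded vectors is bounded independently of $N$. So there are numbers $E_i$, and a set $\mathcal G\subset B$ of measure bounded below, such that
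$$e_i\le E_i\ \text{ on }\mathcal G,\qquad\sum_iE_i\le(1+2\delta)(k-3)\bar e .$$

*Step 3: a tree of points.* Use the nested grids of mesh $r_i$. Select a square of side $r_1$ in which $\mathcal G$ has density bounded below. If a square has density at least $c$, then at least $cb^2/2$ of its $b^2$ subsquares have density at least $c/2$. Keep the largest of the four parity classes of these subsquares, so that they are separated by at least their side.

Repeating this down to level $k-2$ gives a tree in which every internal node has $\gtrsim b^2$ children. Choose one point of $\mathcal G$ in each leaf.

If two chosen points $x,x'$ first lie in different squares at level $j$, then $|x-x'|\ge r_j$. Consider
$$v=\sum_{i\ge j}\frac{v_{x,i}-v_{x',i}}{E_i}.$$
The gradients of its terms have disjoint supports, and $v$ has mean zero. Hence $v(x)-v(x')=2\sum_{i\ge j}E_i^{-1}$, and the posterior precision of $v$ is at most $2\sum_{i\ge j}E_i^{-1}$. The variance of a linear functional of a Gaussian field is the supremum of its square divided by the precision. Therefore
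$$\mathrm{Var}_{\rm post}\big(u(x)-u(x')\big)\ge2\sum_{i\ge j}E_i^{-1}. \tag{D3}$$

*Step 4: comparison.* Attach an independent centered Gaussian of variance $1/E_i$ to each selected square of level $i\ge2$, and sum these variables along each branch. The increments of the resulting field have exactly the variances on the right of (D3).

The Sudakov–Fernique inequality [28] states that a centered Gaussian field with larger increment variances has a larger expected maximum. On the tree we bound the maximum from below by choosing the largest child at each level. The expected maximum of the centered posterior field is therefore at least
$$(1-o(1))\sum_i\sqrt{\frac{4\ln b}{E_i}}\ \ge\ (1-o(1))\,\frac{k-3}{k}\,\frac{\varepsilon}{\sqrt{(1+\delta')(1-\beta)}},$$
where we used the convexity of $E\mapsto E^{-1/2}$. This exceeds $(1+2\delta)\varepsilon$ when $k$ is large and $\delta$ is small.

Finally, posterior variances are bounded by prior variances, which are $\lesssim\varsigma^2\ln N\to0$. The variance of a Gaussian maximum is at most the largest pointwise variance. So the maximum and minus the minimum both exceed $(1+\delta)\varepsilon$ with probability tending to one. This completes the proof of Theorem 2. ∎
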